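# A One-Term Proof of the Optimality Bound for Tiered Move-making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tiered move-making minimizes pairwise random field energies by repeatedly relabeling one interval in each column of an image. Vineet, Warrell and Torr proved that every local minimum has energy within a factor $2\kappa$ of the best tiered consistent labeling, where $\kappa$ measures the spread of the pairwise costs. Their proof, like the standard proofs for $\alpha$-expansion, splits the energy around each region of the comparison labeling and then reassembles the pieces.

We prove the full theorem without this decomposition. We relabel one region chosen at random and follow a single term of the energy, which is either missed or hit. The resulting inequality also shows that the energy in excess of the bound decays geometrically, at a rate depending only on the height of the image. An example shows that neither the constant nor any of the moves used in the proof can be spared.

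**Index Terms:** Energy minimization, Markov random fields, move-making algorithms, tiered labeling, approximation bounds.

## I. Introduction

Stereo, segmentation and denoising are commonly posed as the search for a pixel labeling of low energy. Exact minimization is NP-hard in general, and move-making algorithms settle for a labeling that no move from a large family can improve. Their analysis must explain why such a local minimum is good.

The model for this analysis is the $\alpha$-expansion bound of Boykov, Veksler and Zabih [3]. One copies a piece of a good labeling into the local minimum, and divides the energy into the parts inside, on the boundary of, and outside that piece. The outer part is cancelled, and what remains is summed over the pieces and regrouped. The shortest version known to us is the textbook proof for Potts energies by Kleinberg and Tardos [4, Sec. 12.6], which also forms and regroups partial sums for each piece. Gould et al. [5] extend the bound to $\gamma$-expansions. Vineet, Warrell and Torr [1] adapt the argument of [3] to tiered moves, and their Theorem 1 is the subject of this paper.

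Other analyses show that a random move does well on average. This idea is used for truncated linear and truncated convex energies in [6], [7]. Lang, Sontag and Vijayaraghavan [8] use it for stable Potts instances, where they draw the move by rounding a linear program with perturbed weights. A related device is Roughgarden's smoothness argument for games [9], which proves an inequality for arbitrary outcomes and invokes equilibrium only once.

Here we apply these two ideas to the moves of [1], with the uniform distribution. This gives an inequality that holds for every labeling and can be checked on one term of the energy, so no partial sums are needed. The moves, and the comparison of pairwise costs through $\kappa$, come from [3] and [1]. Our contribution is the shorter derivation and the convergence rate that it yields. The proof of the main theorem relies on no cited result.

Sec. I-A fixes the notation and Sec. II recalls the algorithm. Sec. III proves the bound, shows that it is tight, and derives the rate. Sec. IV concludes.

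### A. Tiered Labeling

Let $P$ be the pixels of an image with $m$ rows and $n$ columns, $N$ a nonempty set of neighbor pairs, and $L$ a set of $K\ge2$ labels. A labeling $f\in L^P$ has energy

$$
E(f)=\sum_{p\in P}D_p(f_p)+\sum_{pq\in N}V_{pq}(f_p,f_q). \tag{1}
$$

A *term* is one summand of (1), regarded as a function $\theta(f)$ of the labeling. Each term involves one or two pixels, and $E=\sum_\theta\theta$.

In the tiered labeling problem of Felzenszwalb and Veksler [2], every column consists of a top part, a middle interval carrying one label, and a bottom part. They find the best such labeling by dynamic programming over the columns.

## II. Tiered Move-making Algorithm

The algorithm of [1] treats the top and bottom parts as pixels to be left alone. Thus a *tiered move* chooses, in each column, a possibly empty interval of rows and a label. It writes that label on the interval and keeps all other labels.

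Starting from any $f^1$, the algorithm obtains $f^{\nu+1}$ from $f^\nu$ by a tiered move giving the least energy. It stops at a *local minimum*, that is, a labeling whose energy no tiered move decreases.

## III. Algorithm Properties and Analysis

### A. Optimality

As in [1], we assume that $D_p\ge0$ and $V_{pq}\ge0$, and that $V_{pq}(a,b)=0$ exactly when $a=b$. We assume neither symmetry nor the triangle inequality. Put

$$
\kappa=\max_{pq\in N}\frac{\max_{a\ne b}V_{pq}(a,b)}{\min_{a\ne b}V_{pq}(a,b)}\ \ge 1,
$$

so that for all labels $a,b,c,d$,

$$
V_{pq}(a,b)\le\kappa V_{pq}(c,d)\quad\text{whenever } c\ne d. \tag{2}
$$

The *regions* of a labeling $g$ are its maximal connected sets of pixels with a common label. They partition $P$, and neighbors in different regions have different labels. We call $g$ *tiered consistent* if each region meets each column in a possibly empty interval, and write $C$ for the set of such labelings. (This is the notion illustrated in Fig. 3 of [1] and used in the proof there. The displayed definition of $C$ in [1] is misprinted.)

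**Theorem 1** (Vineet, Warrell and Torr). *Under these assumptions, let $\hat f$ be a local minimum for tiered moves and let $f^\dagger$ minimize $E$ over $C$. Then $E(\hat f)\le2\kappa E(f^\dagger)$.*

*Proof:* Let $g=f^\dagger$ have $s$ regions, and choose one of them, $\rho$, uniformly at random. For any labeling $f$, let $f^\rho$ equal $g$ on $\rho$ and $f$ elsewhere. Since $g\in C$, this is one tiered move from $f$. Fix a term $\theta$.

- With probability at most $1-1/s$, the region $\rho$ misses the pixels of $\theta$. Then $\theta(f^\rho)=\theta(f)$.
- With probability at most $2/s$, it hits them. Then $\theta(f^\rho)\le\kappa\theta(g)$. Indeed, either $\rho$ contains all of them and $\theta(f^\rho)=\theta(g)$, or $\theta$ joins two regions of $g$ and (2) applies.

As $\theta\ge0$, its expected value at $f^\rho$ is at most $(1-1/s)\theta(f)+(2\kappa/s)\theta(g)$. Adding over the terms gives

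$$
\mathbb E\,[E(f^\rho)]\le\Big(1-\frac1s\Big)E(f)+\frac{2\kappa}{s}E(g). \tag{3}
$$

For $f=\hat f$ the left side is at least $E(\hat f)$, so $E(\hat f)\le2\kappa E(g)$. $\square$

**Corollary.** *If a global minimizer $f^*$ is tiered consistent, then $E(f^\dagger)=E(f^*)$, and hence $E(\hat f)\le2\kappa E(f^*)$.*

For comparison, the proof in [1] takes four further steps after defining the same moves:

1. It introduces interior, boundary and outer energies for every region.
2. It compares these energies and cancels the outer one.
3. It reassembles the full energies, with corrections on the union of the boundaries.
4. It estimates the corrections away.

The proof in [4] merges the first two steps but still has to reassemble. The proof above forms no restricted energy, and so has nothing to reassemble or correct. The reason is that (3), unlike the hypothesis of local minimality, is additive over the terms. Local minimality can therefore wait until the last line.

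*Worst case suboptimality:* We show that the constant is exact and that none of the moves $f^\rho$ can be dispensed with. Fix $\kappa\ge1$ and take a single column of pixels $1,\dots,m$, with $m\ge2$ and consecutive pixels as neighbors. Let $d_p$ be the number of neighbors of $p$, let $L=\{0,1,\dots,m\}$, and set

$$
D_p(l)=\begin{cases}0&l=p,\\ \kappa d_p&l=0,\\ 2\kappa m&\text{otherwise,}\end{cases}
\qquad
V_{pq}(a,b)=\begin{cases}0&a=b,\\ \kappa&\text{exactly one of }a,b\text{ is }0,\\ 1&\text{otherwise.}\end{cases}
$$

The labeling $g_p=p$ is tiered consistent and has energy $m-1$. It is optimal. A labeling that avoids the cost $2\kappa m$ pays at least $1$ for each neighbor pair, either through $V_{pq}$ or through the unary cost of an endpoint labeled $0$.

The labeling $\hat f\equiv0$ has energy $2\kappa(m-1)$. A move that changes it writes some label $l\neq0$ on an interval. If the interval is $\{l\}$, the move exchanges unary cost $\kappa d_l$ for the same pairwise cost. Otherwise it incurs the cost $2\kappa m$. So $\hat f$ is a local minimum, and Theorem 1 holds with equality.

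Now increase $D_p(0)$ by $1$ for any one pixel $p$. The optimum is unchanged, while $E(\hat f)=2\kappa(m-1)+1$ exceeds the bound and remains below $2\kappa m$. The only move that improves $\hat f$ is the one copying $g$ onto the region $\{p\}$. Thus the theorem fails if local minimality is waived for even one of the moves in our proof.

### B. Complexity

The analysis in [1] bounds the cost of one move, but gives no bound on the number of moves beyond finiteness. Since (3) holds for every $f$, it also measures progress before convergence. Regions sharing no column can be relabeled in the same move, and this lets us replace $s$ by $m$.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that neighbors always lie in the same or adjacent columns. Extend the iterates as a constant sequence after termination. Then for all $\nu\ge1$,*

$$
E(f^{\nu+1})\le2\kappa E(f^\dagger)+(1-1/m)^\nu E(f^1).
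$$

*Proof:* Let $g=f^\dagger$. Each region is connected, so the columns that it meets form an interval. We use the classical greedy coloring of intervals [4, Sec. 4.1]. Take the regions in order of their leftmost column, and give each a color in $\{1,\dots,m\}$ not yet given to a region meeting that column. A color is available because at most $m-1$ other regions meet the column. If two regions share a column, the earlier one meets the leftmost column of the later one, so their colors differ.

For each color, form the possibly empty union of its regions. These $m$ sets partition $P$. Copying $g$ onto any one of them is a tiered move, and neighbors in different sets have different labels under $g$. The derivation of (3) used no other property of the regions, so (3) holds for these sets with $s=m$. The best move is at least as good as the average, and therefore

$$
E(f^{\nu+1})-2\kappa E(g)\le(1-1/m)\big(E(f^\nu)-2\kappa E(g)\big).
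$$

Iterating, and using $E(g)\ge0$, gives the claim. $\square$

In particular, for $0<\varepsilon<E(f^1)$, the energy is at most $2\kappa E(f^\dagger)+\varepsilon$ after $\lceil m\ln(E(f^1)/\varepsilon)\rceil$ moves. On the 4-connected grid, each optimal move takes time $O(nm^2K^2)$ [1, Theorem 2].

## IV. Discussion and Conclusion

The $2\kappa$ bound for tiered moves follows from the behavior of one term under one random move. The factor $2$ counts the pixels of the term, and $\kappa$ bounds its increase when it joins two regions. The simplification lies in the accounting rather than in the choice of moves, which the example of Sec. III-A shows to be forced in the worst case.

The argument also shows which assumptions matter. It compares $\hat f$ with any $g\in C$, and uses only the nonnegativity of the terms and inequality (2). It therefore covers nonzero costs $V_{pq}(a,a)$ as well, once the maximum in the numerator of $\kappa$ is taken over all pairs of labels.
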